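\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\ww}{\textsf{Weighted Wordle}}
\newcommand{\uw}{\textsf{Uniform Wordle}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\lcp}{lcp}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cost}{cost}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Complexity of Minimizing Your Wordle Average\\ over a Fixed Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lokshtanov and Subercaseaux proved that optimal worst-case play in Wordle is
NP-hard, but takes polynomial time over any fixed alphabet, because $\sigma$
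guesses always suffice over $\sigma$ letters. We determine how much of this
tractability remains for the \emph{expected} number of guesses, when any
dictionary word may be guessed and play continues until the secret is found. If
word frequencies are part of the input, the problem is in P for $\sigma\le 3$
and NP-complete for every fixed $\sigma\ge4$, which answers a question of
Rosenbaum. If the secret is uniform among $N$ words and $\sigma\ge4$ is fixed,
the answer depends on $\rho=(\sigma-2)/(\sigma-3)$. An optimal strategy never
makes more than $\log_\rho N+O(1)$ guesses, and on some dictionaries it must make
$(1-o(1))\log_\rho N$. Up to a factor polynomial in the input size, it can be
found in time $N^{\log_\rho N}$. Assuming the Strong Exponential Time
Hypothesis, this exponent cannot be reduced by any constant factor.
\end{abstract}

\section{Intro}

\emph{Wordle} is a word-guessing game whose players care about two things: never
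losing, and winning quickly. Complexity theory has looked at the first of these.
Lokshtanov and Subercaseaux~\cite{LS} showed that it is NP-hard to decide whether
a given number of guesses guarantees a win, and Rosenbaum~\cite{Ros} showed that
the problem is NP-complete. Exact solvers mostly pursue the second. For the
original word lists, the best possible average is about $3.421$
guesses~\cite{BP,CT}. Rosenbaum~\cite[Section~5]{Ros} asked whether minimizing
the expected number of guesses, for a given distribution on the secret, is
NP-hard.

Worst-case hardness needs a growing alphabet. Over $\sigma$ letters one can
always win within $\sigma$ guesses, as observed in \cite[Lemma~3]{LS} and
independently by Hamkins~\cite[Theorem~3]{Ham}. Exhaustive search therefore takes
polynomial time for fixed $\sigma$~\cite[Theorem~3]{LS}. It is tempting to expect
the same for the average, which is also at most $\sigma$. However, the strategy
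with the best average need not have the best worst case. In classical Mastermind,
for example, five guesses suffice~\cite{Knu}, while the average-optimal strategy
of Koyama and Lai~\cite{KL} sometimes takes six. We show that in Wordle this
discrepancy is unbounded as soon as the alphabet has four letters. We find its
growth rate for a uniform secret, and we use it to prove lower bounds. Long games
can thus be a symptom of perfect play.

We use the following rules. A \emph{dictionary} $D\subseteq\Sigma^k$ has $N$
words of length $k$ over an alphabet of size $\sigma$. The \emph{guesser} knows
$D$ and submits words $p\in D$ until she submits the secret word $w\in D$. After
each guess, the positions $i$ with $p[i]=w[i]$ turn green. Then, for each letter
$a$, if $w$ has $j$ copies of $a$ outside the green positions, the first $j$
non-green copies of $a$ in $p$ turn yellow (all of them, if there are fewer). The
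other positions turn gray. A word is \emph{feasible} if, as the secret, it would
have produced all the feedback seen so far. Guesses need not be feasible, and
their number is not capped.

Minimizing expected cost is a classical hard problem for decision trees with
arbitrary tests~\cite{HR}, and its connection to min-sum set cover~\cite{FLT} was
used by Chakaravarthy et al.~\cite{CPRAM}. Our reduction also embeds a min-sum
covering problem, with words for elements and words for sets as
in~\cite[Theorem~1]{LS}. Choosing one set for each block of variables of a
formula is an idea from \cite{MV,PW}. The difficulty specific to our setting is
that the guesser can abandon the covering problem at any moment and finish in a
constant number of feasible guesses. We must make this slightly unprofitable at
every step, while letting the dictionary grow as slowly as possible.

\section{Complexity Results}

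Give each word $w\in D$ a positive integer weight $\mu(w)$, proportional to its
probability of being the secret. If a strategy makes $G(w)$ guesses on secret
$w$, counting the winning one, its \emph{cost} is $\sum_w\mu(w)G(w)$ and its
\emph{depth} is $\max_w G(w)$. A strategy is \emph{optimal} if it has minimum
cost. Strategies are deterministic, since randomness does not help against a
fixed distribution. We study the following problem.

\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM}: & \ww\\
{\small INPUT}: & A dictionary $D\subseteq\Sigma^k$, given as a list,\\
 & and weights $\mu$ and an integer $Q$, given in binary.\\
{\small OUTPUT}: & \textbf{Yes} if some strategy costs at most $Q$,
 and \textbf{No} if none does.
\end{tabular}}
\end{center}

\uw\ is the special case in which all weights are $1$.

For nonempty $C\subseteq D$, let $\opt(C)$ be the minimum cost when the secret is
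known to lie in $C$ and all of $D$ may be guessed. Let $\Pi(C,p)$ be the
partition of $C\setminus\{p\}$ according to the feedback to the guess $p$. We
have the usual recurrence (see, e.g., \cite{CT})
\begin{equation}\label{eq:rec}
\opt(C)=\mu(C)+\min_{p\in D}\sum_{C'\in\Pi(C,p)}\opt(C').
\end{equation}
An optimal strategy is optimal on each feasible set that it reaches. Since the
weights are positive, it never makes a guess with $\Pi(C,p)=\{C\}$.

The Exponential Time Hypothesis (ETH) says that for some $\delta>0$, 3-SAT on $n$
variables has no $O(2^{\delta n})$-time algorithm. Its strong form (SETH) says
that for every $\delta<1$ there is a $q$ such that $q$-SAT has no such
algorithm~\cite{IP,IPZ}. Logarithms are to base $2$ unless marked otherwise. For
$\sigma\ge4$, put
\[
\rho=\frac{\sigma-2}{\sigma-3}.
\]
Our results are the following. Hidden constants may depend on all the quantities
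that are fixed.

\begin{theorem}\label{thm:weighted}
\ww\ is solvable in polynomial time for $\sigma\le3$, and is $\np$-complete for
every fixed $\sigma\ge4$.
\end{theorem}

\begin{theorem}\label{thm:depth}
Fix $\sigma\ge4$ and let all weights be $1$. Every optimal strategy has depth at
most $\log_\rho((\sigma-3)N)+4$. For every $\varepsilon>0$ there are arbitrarily
large dictionaries over $\sigma$ letters on which every optimal strategy has
depth at least $(1-\varepsilon)\log_\rho N$.
\end{theorem}

\begin{theorem}\label{thm:uniform}
Fix $\sigma\ge4$. \uw\ over $\sigma$ letters can be solved in time
$N^{\log_\rho N+O(1)}\poly(k)$. Assuming SETH, it cannot be solved in time
$N^{\delta\log_\rho N}\poly(k)$ for any fixed $\delta\in(0,1)$. Assuming only
ETH, this lower bound holds for some $\delta>0$ independent of $\sigma$. Both
lower bounds hold already for words of length $k=O(\log^2N)$.
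\end{theorem}

The exponent $\log_\rho N$ equals $\log_2N$ for four letters and is about
$23.5\ln N$ for the English alphabet. Under ETH, Theorem~\ref{thm:uniform}
implies that for fixed $\sigma\ge4$ the problem \uw\ is neither in P nor NP-hard.

We begin with three simple tools. The first two adapt Lemmas~3 and~2
of~\cite{LS}. The \emph{width} of a set of words is the largest number of
different letters that they use in a single position.

\begin{lemma}\label{lem:width}
If the feasible set has width at most $s$, then always guessing a feasible word
wins within $s$ further guesses. If $\sigma\ge2$, then after any first guess the
feasible set has width at most $\sigma-1$.
\end{lemma}
\begin{proof}
After a guess $p$, in each position $i$ either all feasible words have the letter
$p[i]$ or none does. This gives the second claim. If $p$ was feasible, each
position is now determined or has lost one of its possible letters. After $s-1$
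such guesses, every position is determined.
\end{proof}

\begin{lemma}\label{lem:search}
A cheapest strategy among those of depth at most $\ell$, if there is one, can be
found in time $N^{\ell}$ times a polynomial in the input size.
\end{lemma}
\begin{proof}
Evaluate \eqref{eq:rec} recursively, returning $\infty$ on any set reached after
$\ell$ unsuccessful guesses. A call at level $j$ is specified by $j$ guesses and
one of the at most $N$ feasible sets that they produce. So there are at most
$N^{j+1}$ calls at that level.
\end{proof}

\begin{lemma}\label{lem:green}
Every dictionary can be re-encoded over the same alphabet, with words $\sigma$
times as long, so that the feedback between two encoded words carries exactly the
same information as the set of green positions between the original words.
\end{lemma}
\begin{proof}
Identify $\Sigma$ with $\mathbb Z_\sigma$ and replace each letter $a$ by the
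string $a,a+1,\dots,a+\sigma-1$. Two such strings agree everywhere or nowhere,
and each contains every letter once. The non-green parts of a guess and a secret
therefore have the same letter counts, so every non-green position is yellow.
\end{proof}

By Lemma~\ref{lem:green}, we may design our hard dictionaries as if the feedback
were just the \emph{green set}, the set of positions where guess and secret
agree. All three lower bounds come from one construction.

\paragraph{The construction.}
Fix $\sigma\ge4$, an integer $q\geq 1$ and a rational $\lambda>\rho$. Let
$h=\sigma-2$, so that $\rho=h/(h-1)$, and define the constants
\[
\theta=1-\frac1\lambda,\qquad
\gamma=\min\Bigl\{\theta^2,\;h-\frac1\theta\Bigr\},\qquad
M=\Bigl\lceil\frac{6(h+1)h^{h-2}}{\gamma}\Bigr\rceil .
\]
The condition $\lambda>\rho$ says exactly that $\theta>1/h$. Hence $0<\gamma<1$
and $M\ge2$.

The input is a $q$-CNF formula $\varphi$ with $n$ variables and $m\ge1$ clauses,
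together with an integer $d\ge1$. Split the variables into blocks
$V_1,\dots,V_d$, possibly empty, of size at most $\lceil n/d\rceil$. Write
$\var(c)$ for the set of variables of a clause $c$. The \emph{core} is the set
\[
K=\{(c,\beta)\mid c\text{ is a clause of }\varphi,\
\beta\colon\var(c)\to\{0,1\}\},
\]
and its elements have weight $1$. Put
\[
g=d+2,\qquad B=\Bigl\lceil\frac{3((g+1)|K|+1)}{\gamma}\Bigr\rceil,\qquad
a_g=1,\qquad a_i=\lceil\lambda a_{i+1}\rceil\quad(1\le i<g).
\]
We add disjoint \emph{layers} $L_1,\dots,L_g$ of new elements, where $L_i$ has
total weight $Ba_i$. In the \emph{uniform version}, $L_i$ has $Ba_i$ elements of
weight $1$. In the \emph{weighted version}, it has $B$ elements of weight $a_i$.
Let $X=K\cup L_1\cup\dots\cup L_g$.

The family $\T$ of \emph{tests} consists of the following subsets of $X$.
\begin{itemize}
\item For $i\le d$ and each $\alpha\colon V_i\to\{0,1\}$, a test of \emph{level}
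$i$. It consists of $L_i$ and all $(c,\beta)\in K$ such that $\beta$ and $\alpha$
differ on some variable of $\var(c)\cap V_i$.
\item One test of level $d+1$. It consists of $L_{d+1}$ and all $(c,\beta)\in K$
such that $\beta$ satisfies $c$.
\item One test of level $g$, namely $L_g\cup K$.
\end{itemize}

To turn these into words, we use an auxiliary family $\F$ of subsets of $X$. It
contains all singletons of $K$. In addition, we number the elements of each layer
$L_i$ from $1$ to $|L_i|$. For each binary digit in use, $\F$ contains the set of
elements of $L_i$ whose number has a $1$ in that digit. This family has two
properties:
\begin{enumerate}
\item[(F1)] For $x\in X$, the set $\F(x)=\{F\in\F\mid x\in F\}$ is nonempty and
determines $x$.
\item[(F2)] Each test is a union of members of $\F$, and is disjoint from every
member that it does not contain.
\end{enumerate}

Let $Y=\{1,\dots,M\}^{h-1}$, and call its elements \emph{groups}. For $y,z\in Y$,
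let $\lcp(y,z)\in\{0,\dots,h-1\}$ be the length of their longest common prefix.
The alphabet is $\{0,1,\dots,h,\bot\}$, which has $\sigma$ letters, and the
positions are indexed by $Y\times\F$. The dictionary $D$ has a \emph{target-word}
$w_{y,x}$ for each $(y,x)\in Y\times X$ and a \emph{test-word} $w_S$ for each
$S\in\T$:
\[
w_{y,x}[z,F]=\begin{cases}h&\text{if }z=y\text{ and }x\in F,\\
\lcp(y,z)&\text{otherwise,}\end{cases}
\qquad
w_S[z,F]=\begin{cases}h&\text{if }F\subseteq S,\\ \bot&\text{otherwise.}\end{cases}
\]
Figure~\ref{fig:words} shows the case $\sigma=4$. The word $w_{y,x}$ has the
weight of $x$, and test-words have weight $1$. All these words are distinct:
exactly the test-words contain $\bot$, and the positions of the letter $h$
determine $(y,x)$ or $S$.

\begin{figure}[ht]
\centering
\begin{tabular}{ll|ccccc}
 & & $(1,F)$&$(2,F)$&$(3,F)$&$\cdots$&$(M,F)$\\\hline
$w_{1,x}$&$x\in F$&2&0&0&$\cdots$&0\\
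$w_{1,x}$&$x\notin F$&1&0&0&$\cdots$&0\\
$w_{2,x}$&$x\in F$&0&2&0&$\cdots$&0\\
$w_{2,x}$&$x\notin F$&0&1&0&$\cdots$&0\\\hline
$w_S$&$F\subseteq S$&2&2&2&$\cdots$&2\\
$w_S$&$F\not\subseteq S$&$\bot$&$\bot$&$\bot$&$\cdots$&$\bot$
\end{tabular}
\caption{The positions belonging to one set $F$ when $\sigma=4$. If the secret is
$w_{1,x}$, a target-word of another group does not reveal whether $x\in F$. A
test-word with $F\subseteq S$ does.}
\label{fig:words}
\end{figure}

\begin{lemma}\label{lem:feedback}
The green sets in $D$ behave as follows.
\begin{enumerate}
\item[(a)] For guess $w_S$ and secret $w_{y,x}$, the green set is empty if
$x\notin S$. If $x\in S$, it identifies the secret within $D$.
\item[(b)] For guess $w_S$ and secret $w_{S'}$, the green set identifies the
secret within $D$.
\item[(c)] For a fixed guess $w_{y',x'}$ and secrets $w_{y,x}$ with $y\ne y'$,
the green set does not depend on $x$, and it takes at most $hM$ values as $y$
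varies.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the guess $w_S$. By (F2), the secret $w_{y,x}$ gives the empty green set
if $x\notin S$, and gives $\{y\}\times\F(x)$ otherwise. By (F1), the latter set
is nonempty and determines $(y,x)$. The secret $w_{S'}$ gives $Y\times\F'$, where
$\F'$ consists of the members of $\F$ contained in both or in neither of $S,S'$.
This determines $S'$ by (F2). As $g\ge3$, some layer avoids both tests, so $\F'$
is nonempty. As $|Y|\ge2$, no target-word gives this green set. This proves (a)
and (b).

For (c), let $j=\lcp(y,y')\le h-2$ and consider a position $(z,F)$. If $z$ begins
with $y_1\cdots y_{j+1}$, then the guess has the letter $j$ there and the secret
has a larger letter. If $z$ begins with $y'_1\cdots y'_{j+1}$, the roles are
reversed. Every other $z$ differs from both $y$ and $y'$ and satisfies
$\lcp(y,z)=\lcp(y',z)$, so the position is green. Thus the green set depends only
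on $j$ and $y_{j+1}$.
\end{proof}

The guesser now has two ways to find a target-word. She can guess test-words,
each of which settles one layer. Or she can spend about $h-1$ guesses on
target-words to learn the group, while learning nothing about $x$. The key lemma
shows that the first way beats the second, and also beats every mixture of the
two.

\begin{lemma}\label{lem:key}
In either version, let $1\le i\le g$, let $K'\subseteq K$, and put
$Z=K'\cup L_i\cup\dots\cup L_g$. Every optimal strategy for the set
$\{w_{y,x}\mid y\in Y,\ x\in Z\}$ begins with a test-word of level $i$.
\end{lemma}
\begin{proof}
Set $a_j=0$ for $j>g$, and define
\[
R_j=B\sum_{r\ge j}a_r,\qquad \Phi_j=\sum_{r\ge j}R_r .
\]
Thus $R_j$ is the total weight of the layers from $L_j$ on. For all $j\ge1$ we
have $a_{j+1}\le a_j/\lambda$, and hence $R_{j+1}\le R_j/\lambda$. It follows
that
\begin{gather}
\Phi_j\le R_j/\theta\le(h-\gamma)R_j,\label{eq:tail}\\
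B(a_j-a_{j+1})\ge\theta Ba_j=\theta(R_j-R_{j+1})\ge\theta^2R_j\ge\gamma R_j.
\label{eq:gap}
\end{gather}

First consider a strategy that guesses test-words of levels $i,i+1,\dots,g$ until
the green set is nonempty, and then guesses the secret. It spends $j-i+2$ guesses
if $x\in L_j$, and at most $g+1$ if $x\in K'$. Since $R_i\ge B$, the choice of
$B$ shows that its cost on each group is at most
\begin{equation}\label{eq:upper}
R_i+\Phi_i+(g+1)|K|\;\le\;R_i+\Phi_i+\frac{\gamma}{3}R_i-\frac{R_i}{B}.
\end{equation}
Now fix any strategy of finite cost whose first guess is not a test-word of level
$i$. We show that its cost, averaged over the groups, exceeds \eqref{eq:upper}.

\smallskip\noindent\emph{The main line of a group.}
Fix $y\in Y$. We define guesses $p_1,\dots,p_\tau$ and nonempty sets
$Z=Z_0\supseteq\dots\supseteq Z_{\tau-1}$. The invariant is that on all secrets
$w_{y,x}$ with $x\in Z_s$, the first $s$ guesses are $p_1,\dots,p_s$, they
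receive the same feedback, and none of them wins. Let $p_{s+1}$ be the common
next guess on these secrets.
\begin{itemize}
\item If $p_{s+1}=w_S$ and $Z_s\not\subseteq S$, put $Z_{s+1}=Z_s\setminus S$.
\item If $p_{s+1}$ is a target-word of a group other than $y$, put $Z_{s+1}=Z_s$.
\item Otherwise stop, with $\tau=s+1$. Either $p_\tau=w_S$ with
$Z_{\tau-1}\subseteq S$, and we say that the line ends in a \emph{cover}, or
$p_\tau$ is a target-word of group $y$, and we say that it ends in a \emph{hit}.
\end{itemize}
Lemma~\ref{lem:feedback} maintains the invariant, and the process stops because
the cost is finite.

Suppose that $x$ belongs to exactly $r$ of the sets $Z_s$. The first $r$ guesses
on $w_{y,x}$ are then $p_1,\dots,p_r$. So this secret takes at least $r+1$
guesses, unless it equals $p_\tau$, in which case it takes $r$. Every element of
$Z$ has weight at most $a_i\le R_i/B$, and $\mu(Z)\ge R_i$. Therefore the cost on
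group $y$ satisfies
\begin{equation}\label{eq:group}
\cost(y)\ge R_i-\frac{R_i}{B}+\sum_{s=0}^{\tau-1}\mu(Z_s).
\end{equation}

\smallskip\noindent\emph{Few groups are lucky.}
Call $y$ \emph{lucky} if its line ends in a hit and at most $h-2$ of
$p_1,\dots,p_{\tau-1}$ are target-words. A lucky group is determined by the list
of green sets that these target-words receive along its line. Indeed, we can
replay the strategy, answering each test-word with the empty set and each
target-word with the next entry of the list. The first target-word for which no
entry is left is $p_\tau$, and its group is $y$. By
Lemma~\ref{lem:feedback}(c), each entry has at most $hM$ possible values given
the earlier ones. The fraction of lucky groups is thus at most
\begin{equation}\label{eq:lucky}
\frac1{M^{h-1}}\sum_{j=0}^{h-2}(hM)^j\le\frac{2h^{h-2}}{M}\le\frac{\gamma}{3(h+1)}.
\end{equation}

\smallskip\noindent\emph{All other groups are expensive.}
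We claim that if $y$ is not lucky, then
\begin{equation}\label{eq:claim}
\sum_{s=0}^{\tau-1}\mu(Z_s)\ge\Phi_i+\gamma R_i .
\end{equation}
Each test removes at most one layer, and later layers are lighter. Hence
$\mu(Z_s)\ge R_{i+s}$ for all $s<\tau$. We have $\tau\ge2$, because $p_1$ does
not cover $L_i$, and a hit by $p_1$ would make $y$ lucky. Moreover $L_i\subseteq
Z_1$, so \eqref{eq:gap} gives the stronger bound
\[
\mu(Z_1)\ge R_i-Ba_{i+1}=R_{i+1}+B(a_i-a_{i+1})\ge R_{i+1}+\gamma R_i .
\]
Adding these bounds, we get
\begin{equation}\label{eq:prefix}
\sum_{s=0}^{t}\mu(Z_s)\ge R_i+\dots+R_{i+t}+\gamma R_i
\qquad\text{for }1\le t\le\tau-1 .
\end{equation}

If the line ends in a cover, its tests contain all $g-i+1$ layers of $Z$. Then
$\tau-1\ge g-i$, and \eqref{eq:prefix} with $t=\tau-1$ gives \eqref{eq:claim}.

If it ends in a hit, let $t$ be the number of test-words among
$p_1,\dots,p_{\tau-1}$. Every $Z_s$ has weight at least $R_{i+t}$, and
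$\tau-1\ge t+h-1$ because $y$ is not lucky. If $t=0$, the sum in \eqref{eq:claim}
is at least $hR_i$, which suffices by \eqref{eq:tail}. If $t\ge1$, the terms with
$s>t$ contribute at least
\[
(h-1)R_{i+t}\ge\Phi_{i+t}-R_{i+t}=\Phi_{i+t+1},
\]
again by \eqref{eq:tail}. Adding this to \eqref{eq:prefix} gives
\eqref{eq:claim}.

\smallskip
By \eqref{eq:group} and \eqref{eq:claim}, every group that is not lucky costs at
least $A=R_i+\Phi_i+\gamma R_i-R_i/B$. By \eqref{eq:tail} we have
$0\le A\le(h+1)R_i$. So \eqref{eq:lucky} shows that the average cost of a group
is at least
\[
A-\frac{\gamma}{3}R_i=R_i+\Phi_i+\frac{2\gamma}{3}R_i-\frac{R_i}{B}.
\]
This exceeds \eqref{eq:upper}, so the strategy is not optimal.
\end{proof}

The guesser is now forced to choose an assignment, one block at a time. Her cost
depends on \emph{when} each core element is covered, which could drown out the
question of satisfiability. This is why the core contains all assignments to each
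clause: the timing then contributes the same amount whatever she chooses.

\begin{lemma}\label{lem:value}
Let $u(\varphi)$ be the least number of clauses of $\varphi$ that an assignment
violates. In either version,
\[
\opt(D)=Q+|Y|\,u(\varphi)
\]
for an integer $Q$ that can be computed along with $D$, in time polynomial in the
size of $\varphi$ and $(D,\mu)$. Every optimal strategy for $D$ has depth at
least $d+3$.
\end{lemma}
\begin{proof}
Let $H$ be the set of target-words. Suppose that a test-word of level $i$ is
guessed on a set as in Lemma~\ref{lem:key}. Then either the secret is identified,
or $i<g$ and the new feasible set has the same form with $i+1$ in place of $i$.
By induction, every optimal strategy for $H$ is \emph{orderly}: it guesses
test-words of levels $1,2,\dots,g$ until the green set is nonempty, and then it
guesses the secret.

Every strategy for $D$ pays at least $\opt(H)$ on $H$. It pays at least $2|\T|-1$
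on the test-words, since at most one of them is found in one guess. An orderly
strategy begins with a test-word, so by Lemma~\ref{lem:feedback}(b) both bounds
can be attained together. Hence $\opt(D)=2|\T|-1+\opt(H)$, and every optimal
strategy for $D$ is optimal, and thus orderly, on $H$. In particular, it spends
$g+1=d+3$ guesses on $w_{y,x}$ when $x\in L_g$.

Each assignment $\alpha$ to all the variables gives an orderly strategy, and each
orderly strategy arises in this way. Let $K_s$ be the set of core elements
outside its first $s$ tests. With $R_1$ and $\Phi_1$ as in the previous proof,
its cost on each group is
\[
R_1+\Phi_1+|K|+\sum_{s=0}^{d+1}|K_s| .
\]
For $s\le d$, the set $K_s$ consists of the pairs $(c,\beta)$ in which $\beta$
agrees with $\alpha$ on $\var(c)\cap(V_1\cup\dots\cup V_s)$. Its size is
\[
\kappa_s=\sum_c2^{|\var(c)\setminus(V_1\cup\dots\cup V_s)|},
\]
which does not depend on $\alpha$. The set $K_d$ contains just the pair
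$(c,\alpha|_{\var(c)})$ for each clause $c$. Hence $|K_{d+1}|$ is the number of
clauses that $\alpha$ violates. Minimizing over $\alpha$ proves the lemma with
\[
Q=2|\T|-1+|Y|\Bigl(R_1+\Phi_1+|K|+\sum_{s=0}^d\kappa_s\Bigr).\qedhere
\]
\end{proof}

It remains to record the size of the construction. The number $|Y|$ is constant,
$|K|=O(m)$, $B=O(dm)$ and $|\T|\le d\,2^{\lceil n/d\rceil}+2$. From
$\lambda a_{i+1}\le a_i\le\lambda a_{i+1}+1$ we get
$\lambda^{g-i}\le a_i=O(\lambda^{g-i})$. In the uniform version, each layer
contributes $O(d+\log m)$ members to $\F$. So that version, also after applying
Lemma~\ref{lem:green}, satisfies
\begin{equation}\label{eq:size}
\lambda^d\le N=O\bigl(dm\lambda^d+d\,2^{n/d}\bigr),\qquad
k=O(m+d^2+d\log m).
\end{equation}
We can now prove the theorems.

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Let $\sigma\le3$. After any first guess, the feasible set $C$ has width at most
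$2$. Every strategy for $C$ costs at least $2\mu(C)-\max_{w\in C}\mu(w)$. By
Lemma~\ref{lem:width}, guessing a heaviest word of $C$ attains this bound. It
therefore suffices to try all $N$ first guesses.

Membership in NP follows as in~\cite{Ros}. The feasible sets reached by an
optimal strategy are distinct and nonempty, and any two are nested or disjoint.
So there are fewer than $2N$ of them, and the strategy can be written down and
evaluated in polynomial time.

For hardness, fix $\sigma\ge4$ and take the weighted version with $q=3$,
$\lambda=3$ and $d=n$. It has $O(n^2m)$ words of polynomial length, its weights
have $O(n)$ bits, and it can be built in polynomial time. By
Lemma~\ref{lem:value}, $\opt(D)\le Q$ if and only if $\varphi$ is satisfiable.
\end{proof}

The construction works for every $\lambda>\rho$. The next proof shows that no
dictionary can beat the rate $\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
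For nonempty $C\subseteq D$, define the \emph{excess}
$E(C)=\opt(C)-(2|C|-1)\ge0$. Suppose that an optimal strategy makes $G\ge4$
guesses on some secret. For $1\le i<G$, let $C_i$ be the feasible set after $i$
guesses. By Lemma~\ref{lem:width}, feasible guesses find one word of $C_i$ at
once and each of the others within $\sigma-1$ guesses. Hence
\begin{equation}\label{eq:excess}
E(C_i)\le(\sigma-3)(|C_i|-1).
\end{equation}
Let $i\le G-2$. After guess $i+1$, all but at most one of the words in
$C_i\setminus C_{i+1}$ still need another guess. Thus
\[
\opt(C_i)\ge|C_i|+\opt(C_{i+1})+\bigl(|C_i|-|C_{i+1}|-1\bigr).
\]
Rearranging, and then applying \eqref{eq:excess} to $C_{i+1}$, we obtain
\begin{equation}\label{eq:growth}
E(C_i)\ge E(C_{i+1})+|C_{i+1}|-1
\ge\Bigl(1+\frac1{\sigma-3}\Bigr)E(C_{i+1})=\rho\,E(C_{i+1}).
\end{equation}
We have $|C_{G-2}|\ge2$, as otherwise guess $G-1$ would have won. The first
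inequality in \eqref{eq:growth} then gives $E(C_{G-3})\ge1$. It follows that
$\rho^{G-4}\le E(C_1)\le(\sigma-3)N$, which is the upper bound.

For the lower bound, apply the uniform version to a formula with one variable and
one clause, and let $d$ grow. By \eqref{eq:size}, $\lambda^d\le N=O(d\lambda^d)$.
By Lemma~\ref{lem:value}, every optimal strategy has depth at least
$d=(1-o(1))\log_\lambda N$. Now take $\lambda$ close enough to $\rho$.
\end{proof}

For Theorem~\ref{thm:uniform} we use the Sparsification Lemma~\cite{IPZ} to keep
the words short. It states that for fixed $q$ and $\xi>0$, a $q$-CNF formula on
$n$ variables can be rewritten, in time $2^{\xi n}\poly(n)$, as a disjunction of
at most $2^{\xi n}$ $q$-CNF formulas on the same variables, each with $O(n)$
clauses.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The algorithm is that of Lemma~\ref{lem:search}, with the depth bound of
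Theorem~\ref{thm:depth}.

For the lower bounds, choose $\xi>0$ and $q$ such that $q$-SAT has no
$O(2^{(\delta+3\xi)n})$-time algorithm. Under SETH this is possible for every
$\delta<1$. Under ETH it is possible, with $q=3$, for some absolute constant
$\delta>0$. Choose a rational $\lambda>\rho$ with
$\delta\log\lambda/\log\rho\le\delta+\xi$.

Given a $q$-CNF formula, sparsify it. Apply the uniform version to each resulting
formula, with
\[
d=\Bigl\lceil\sqrt{n/\log\lambda}\,\Bigr\rceil .
\]
This choice balances the tests against the layers: $2^{n/d}\le\lambda^d$. As
$m=O(n)$, the bounds \eqref{eq:size} give
\[
\log N=(1+o(1))\sqrt{n\log\lambda},\qquad k=O(n)=O(\log^2N).
\]
Each instance is built in time $2^{o(n)}$. By Lemma~\ref{lem:value}, it is
positive if and only if its formula is satisfiable. An algorithm with the
forbidden running time would decide it in time
\[
N^{\delta\log_\rho N}\poly(k)=2^{\delta(\log N)^2/\log\rho}\poly(n)
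\le2^{(\delta+\xi)n+o(n)} .
\]
Over all of the at most $2^{\xi n}$ formulas, this takes time
$O(2^{(\delta+3\xi)n})$, a contradiction.
\end{proof}

The same ideas determine the price of playing nearly optimally.

\begin{corollary}\label{cor:approx}
Fix $\sigma\ge4$. For any weights and any $\varepsilon\in(0,1/2]$, a strategy
whose expected number of guesses is within $\varepsilon$ of the minimum can be
found in time $N^{O(\log(1/\varepsilon))}$ times a polynomial in the input size.
Assuming ETH, this cannot be done in time
$N^{f(\varepsilon)}\poly(k,1/\varepsilon)$ with
$f(\varepsilon)=o(\log(1/\varepsilon))$ as $\varepsilon\to0$, even when all
weights are $1$.
\end{corollary}
\begin{proof}
Let $G$ be the number of guesses that an optimal strategy makes on a random
secret. Put $P_j=\Pr[G>j]$ and $U_j=\mathbb E[\max(G-j,0)]$. The strategy is
optimal on every feasible set that it reaches, so Lemma~\ref{lem:width} gives
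$U_j\le\sigma P_j$. Hence $U_{j+1}=U_j-P_j\le(1-1/\sigma)U_j$, and
$P_j\le U_j\le\sigma e^{-j/\sigma}$. Switch to feasible guesses after
$j=\lceil\sigma\ln(\sigma^2/\varepsilon)\rceil$ guesses. This adds at most
$\sigma P_j\le\varepsilon$ to the expectation and gives depth at most $j+\sigma$,
so Lemma~\ref{lem:search} applies.

With unit weights, all expectations are multiples of $1/N$. Taking
$\varepsilon=1/(2N)$ therefore yields an optimal strategy, and the lower bound
follows from Theorem~\ref{thm:uniform}.
\end{proof}

Finally, the word length in Theorem~\ref{thm:uniform} has the smallest possible
order. By the next lemma, uniform instances with $k=o(\log^2N)$ can be solved in
time $N^{o(\log N)}$.

\begin{lemma}\label{lem:short}
For fixed $\sigma$, \ww\ can be solved in time $2^{\sigma k}$ times a polynomial
in the input size.
\end{lemma}
\begin{proof}
For a fixed guess $p$, the feedback on $w$ is equivalent to the green set
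together with, for each letter, the smaller of its numbers of occurrences in $p$
and in $w$. Every feasible set is therefore cut out of $D$ by a set of allowed
letters for each position and an interval of allowed counts for each letter.
There are at most $2^{\sigma k}(k+1)^{2\sigma}$ such sets. Evaluate
\eqref{eq:rec} with memoization, skipping guesses with $\Pi(C,p)=\{C\}$.
\end{proof}

\section{Open Problems}

We close with three questions.

\begin{enumerate}
\item Is \uw\ over four letters complete for a natural class of quasi-polynomial
problems? The classes of limited nondeterminism of Papadimitriou and
Yannakakis~\cite{PY} are a first place to look. Our hard instances have
certificates of $O(\log^2N)$ bits, but a general optimal strategy may have many
deep branches.
\item How deep must optimal strategies be when weights are allowed? For fixed
$\sigma\ge4$, the weighted version applied to a one-clause formula has $N=O(d^2)$
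and so forces depth $\Omega(\sqrt N)$. The trivial upper bound is $N$.
\item Suppose that the guesser may randomize and that an adversary chooses the
secret. Is it NP-hard to compute the minimax expected number of guesses over a
fixed alphabet? Theorem~\ref{thm:weighted} makes best responses hard to compute,
but the distributions in our reduction need not be those that an adversary would
choose.
\end{enumerate}

\end{document}
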